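# Identification of Langevin dynamics from two population snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory inference seeks the dynamics of a population whose members cannot be tracked and whose distribution is seen at only a few times. Existing identifiability theorems for Langevin dynamics need a continuum of times, an observation at equilibrium, or a countable list of candidate models. We show that two snapshots identify almost every potential drawn from a Matérn Gaussian process of smoothness greater than one, among all potentials in a Hölder class. The initial distribution, the diffusivity and the growth rate may all be unknown. One snapshot never suffices. The proof is local and gives a least squares estimator with a polynomial convergence rate. We also show that $d+1$ snapshots identify drifts with a rotational part in dimension $d$, and that a bounded number of randomly timed snapshots identifies every potential in a bounded class.

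## 1 Introduction

Suppose that the members of a population move independently according to

$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2D}\,dB_t,$$

and divide or die at net rate $g(X_t)$. Their density then satisfies

$$\partial_t p=D\Delta p+\operatorname{div}(p\nabla V)+gp. \tag{1.1}$$

A *snapshot* is the density $p_t$ at one time $t>0$, known up to a constant factor, or a sample from it. Samples taken at different times are unrelated. The potential $V$, the growth rate $g$, the diffusivity $D$ and the initial distribution are unknown. We ask whether finitely many snapshots determine the dynamics, and how many are needed.

### 1.1 Motivation

Equation (1.1) is a standard model for learning population dynamics, particularly cell differentiation (Hashimoto et al., 2016; Bunne et al., 2022; Terpin et al., 2024). An experiment may measure very many cells, but usually at a handful of widely separated times. The relevant limit therefore has a growing sample and a fixed number of snapshots.

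In this limit the time derivative $\partial_tp$ is never observed, so (1.1) cannot be solved for $V$. Moreover, a change in density can be attributed to drift, to diffusion or to growth. Weinreb et al. (2018) describe these ambiguities, together with rotational motion, as fundamental limits of inference from a snapshot. To our knowledge, it was open whether any finite number of snapshots away from equilibrium determines $V$ and $D$ in a nonparametric class, even when $g=0$.

### 1.2 Contributions

First, we prove that two snapshots suffice whenever the potential is *rough*, meaning that it has finite smoothness at every point and in every direction (Theorem 4.1). Any fixed potential plus an arbitrarily small Matérn perturbation is almost surely rough (Proposition 2.3). The number two is optimal (Proposition 4.2).

Second, we remove the roughness assumption at the price of more snapshots (Theorem 4.4). Separately, we remove the assumption that the drift is a gradient (Theorem 4.5).

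Third, we give an estimator that uses only the two score functions and converges at a polynomial rate (Theorem 5.1).

### 1.3 Related work

Hashimoto et al. (2016) recover the potential, with $D$ known, from time derivatives of the density or from observations that reach equilibrium. Lavenant et al. (2024) allow time-dependent potentials and prove consistency as the observation times become dense, again with $D$ known. Guan et al. (2024) treat linear drifts.

The closest result is that of Guan et al. (2026). They prove that the full curve of marginals determines $V$ and $D$ exactly when the process is out of equilibrium. They deduce that three randomly timed snapshots distinguish the members of a countable family of models. Sergeev et al. (2026) give a recent summary of what is known. Our theorems exclude uncountable, infinite-dimensional families of competitors, and Theorem 4.1 holds at arbitrary times.

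Low-frequency inference for diffusions (Gobet et al., 2004; Nickl, 2024) also uses widely spaced times, but observes transitions along a trajectory. Inverse parabolic problems with final-time data (Isakov, 1991) typically use known initial and boundary data with monotonicity conditions.

Several of our tools come from elsewhere. Lemma 6.1 is a localized form of Bochner's formula (Bakry et al., 2014), and its freezing of smoother factors is the basic step of paracontrolled calculus (Gubinelli et al., 2015). The principle that a sufficiently rough signal determines the coefficient multiplying it appears in rough path theory (Hairer and Pillai, 2013; Friz and Shekhar, 2013). Bal and Uhlmann (2013) use ratios of solutions and rank conditions for elliptic inverse problems. Theorem 4.4 combines the idea of determining modes (Foias and Prodi, 1967) with dimension counting as in Sauer et al. (1991) and Sontag (2002).

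### 1.4 Outline

Section 2 collects the analytic tools and Section 3 formulates the problem. Sections 4 and 5 state the identification and estimation results, which Section 6 proves. Section 7 lists what remains open. The appendix proves the preliminary statements.

## 2 Preliminaries

### 2.1 Hölder spaces and test functions

Throughout, $\Omega$ is a connected open subset of $\mathbb R^d$ or of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $s>1$ is a fixed non-integer. Membership in the Hölder space $C^\alpha$ is meant locally. We write $f_1=f_2+C^\alpha$ when $f_1-f_2\in C^\alpha$, and $\partial_a=a\cdot\nabla$.

A *test function* is a smooth function $\chi$, supported in the unit ball, that is orthogonal to all polynomials of degree at most $s+1$. Derivatives of test functions are test functions. For a location $x$ and a scale $h\le1$, set

$$\langle f,\chi\rangle=\langle f,\chi\rangle_{x,h}:=\int f(x+hy)\,\chi(y)\,dy .$$

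Integration by parts gives $h\langle\partial_af,\chi\rangle=-\langle f,\partial_a\chi\rangle$.

**Lemma 2.1.** *Let $\chi$ be a test function. The following hold with constants depending only on $\chi$, $d$, $s$ and the local norms involved.*

*(a) If $f\in C^\alpha$ and $0<\alpha\le s+1$, then $\langle f,\chi\rangle=O(h^\alpha)$.*

*(b) If $f\in C^{s-1}$ and $\varphi\in C^s$, then $\langle\varphi f,\chi\rangle=\varphi(x)\langle f,\chi\rangle+O(h^s)$.*

### 2.2 Rough potentials

**Definition 2.2.** A function $\Psi\in C^s$ is *$\beta$-rough* for test functions $\chi_1,\dots,\chi_J$ if every compact $K\subset\Omega$ admits $h_0\in(0,1]$ such that

$$\Big(\sum_{j=1}^J\langle\Psi,\partial_a\partial_b\chi_j\rangle_{x,h}^2\Big)^{1/2}\ge h^\beta|a||b|$$

for all $x\in K$, all $a,b\in\mathbb R^d$ and all dyadic $h=2^{-n}\le h_0$. It is *rough* if this holds for some test functions and some $\beta<s+1$.

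A rough function can have any finite number of derivatives. Roughness is unaffected by multiplication by a nonzero constant, since $\beta$ can be increased slightly.

A *Matérn field of smoothness $\nu$* will mean a centered stationary Gaussian field whose spectral density is bounded above and below by positive multiples of $(1+|\xi|)^{-2\nu-d}$. On the torus the condition applies to the variances of the Fourier coefficients. The sample paths lie in $C^s$ for every $s<\nu$ (see van der Vaart and van Zanten, 2011).

**Proposition 2.3.** *Let $s<\nu<\beta<s+1$. Let $\Psi_0\in C^s$ be fixed and let $G$ be a Matérn field of smoothness $\nu$. Let $\chi_1,\dots,\chi_J$ be linearly independent test functions with $J(\beta-\nu)>3d(\beta+1)$. Then $\Psi_0+G$ is almost surely $\beta$-rough.*

### 2.3 Parabolic equations

We need two results on classical solutions of

$$\partial_\tau u=\Delta u+\lambda\cdot\nabla u+\kappa u\qquad\text{on }\Omega\times(0,\infty), \tag{2.1}$$

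where $\lambda,\kappa\in C^{s-1}$ do not depend on $\tau$.

**Lemma 2.4.** *(a) The solution $u$ is a smooth function of $\tau$ with values in $C^{s+1}$. On a compact subset of $\Omega\times(0,\infty)$, the spatial $C^{s+1}$ norm of each $\partial_\tau^ku$ is at most a constant times the supremum of $|u|$ on a neighborhood. The constant depends on the coefficients only through their $C^{s-1}$ norms.*

*(b) If $\Omega=\mathbb T^d$, $u>0$ and $\tau\ge2\varepsilon$, then*

$$\sup_{\mathbb T^d\times[\tau-\varepsilon,\tau+\varepsilon]}u\le C\inf_{\mathbb T^d}u(\cdot,\tau),$$

*where $C$ depends only on $d$, $\varepsilon$, $\|\lambda\|_\infty$ and $\|\kappa\|_\infty$.*

The second result is space-like unique continuation, which we quote.

**Lemma 2.5** (Alessandrini and Vessella, 2004; Escauriaza et al., 2006). *If $u$ solves (2.1) and $u(\cdot,\tau)$ vanishes on a nonempty open set for one $\tau>0$, then $u(\cdot,\tau)$ vanishes on $\Omega$.*

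## 3 The identification problem

### 3.1 Dynamical model

A *model* consists of $D>0$, functions $V,g\in C^s$, and a divergence-free vector field $v\in C^{s-1}$. Its drift is $-\nabla V+Dv$, and its equation is

$$\partial_tp=D\Delta p+\operatorname{div}\big(p(\nabla V-Dv)\big)+gp. \tag{3.1}$$

On the torus, every drift in $C^{s-1}$ has this form. A *gradient model* has $v=0$, which gives (1.1).

Define

$$\Psi=V/D,\qquad \gamma=g/D,\qquad \tau=Dt,\qquad L=\Delta-\nabla\Psi\cdot\nabla .$$

A dot denotes $\partial_\tau$. In terms of $u=pe^{\Psi}$, equation (3.1) becomes

$$\dot u=Lu-v\cdot\nabla u+(v\cdot\nabla\Psi+\gamma)u, \tag{3.2}$$

which has the form (2.1).

An *evolution* of the model is a positive function $p$ on $\Omega\times(0,\infty)$ for which $u$ is a classical solution of (3.2). By interior regularity, this includes the population density generated by any initial distribution (Bogachev et al., 2015). We impose no initial or boundary condition, so $\Omega$ may be a small window in a larger state space.

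### 3.2 Problem description

Let $p$ be an evolution observed at times $0<t_0<t_1<\dots<t_n$. A *competitor* is a model, with an evolution $p'$ and times $0<t_0'<\dots<t_n'$, such that $p'_{t_k'}$ is proportional to $p_{t_k}$ on $\Omega$ for every $k$. Primes always refer to a competitor.

**Problem 1 (Identification).** Find conditions on the model and on $n$ under which every competitor agrees with the true model.

**Problem 2 (Estimation).** Given $N$ independent samples from each snapshot, estimate $\nabla\Psi$.

Some ambiguities are unavoidable. Adding a constant to $V$ or $g$ does not change the normalized snapshots. If the times are unknown, a change of $D$ with $\Psi,\gamma,v$ fixed can be absorbed into the clock.

## 4 Identification

### 4.1 Main results

**Theorem 4.1 (Two snapshots).** *Consider a gradient model with $\Psi$ rough, and two snapshots that are not proportional on $\Omega$.*

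*(a) Every gradient competitor satisfies $\nabla\Psi'=\nabla\Psi$ and $\nabla\gamma'=\nabla\gamma$ on $\Omega$.*

*(b) If in addition $\Omega=\mathbb T^d$ and $t_1'-t_0'=t_1-t_0$, then $D'=D$. Hence $V'-V$ and $g'-g$ are constant.*

The competitor need not be rough. By Proposition 2.3, the theorem applies to almost every Matérn potential, simultaneously for all diffusivities, growth rates, initial distributions and times.

The theorem uses the fact that both snapshots are taken after the dynamics has started. The next result shows that the first cannot be replaced by the initial distribution. In particular, one snapshot does not suffice, even when the process starts from known noise.

**Proposition 4.2 (One snapshot).** *Consider a gradient model on $\mathbb T^d$ with $g=0$, started from a probability measure $\mu$. Suppose that $p_{t_0}$ is not its stationary density. For every sufficiently large $D'$, there is a gradient model with diffusivity $D'$, $g'=0$ and $\nabla\Psi'\ne\nabla\Psi$ that also carries $\mu$ to $p_{t_0}$ in time $t_0$.*

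Roughness cannot simply be dropped from Theorem 4.1.

**Example 4.3.** On $\mathbb R$, take $g=0$ and $\Psi(x)=ax^2/2$ with $a>1/2$. Choose $D$ so that $e^{-2aD}=(2-1/a)/(3-1/a)$. Start from the centered Gaussian of variance $1/a+(3-1/a)e^{2aD}$. For every such $a$, the snapshots at times $1$ and $2$ are $N(0,3)$ and $N(0,2)$.

Finitely many snapshots nevertheless suffice without roughness. For $B>1$, let $\mathcal P(B)$ be the class of gradient models on $\mathbb T^d$ with

$$g=0,\qquad \textstyle\int\Psi=0,\qquad \|\nabla\Psi\|_\infty\le B,\qquad 1/B\le D\le B.$$

**Theorem 4.4 (Every potential).** *There is an integer $n=n(B,d)$ with the following property. Consider any evolution of a model in $\mathcal P(B)$, and times with $t_0\ge1/B$, $t_1-t_0\in[1/B,B]$ and $p_{t_0}\neq p_{t_1}$. For Lebesgue-almost every choice of later times $t_2,\dots,t_n$, every competitor in $\mathcal P(B)$ with the same observation times has $V'=V$ and $D'=D$.*

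Finally, we allow rotation. Given $d+1$ snapshots, let $A(x)$ be the $d\times d$ matrix whose $k$th row is $\nabla\log(p_{t_k}/p_{t_0})(x)$. This matrix is observable.

**Theorem 4.5 (General drifts).** *Consider any model with $\Psi$ rough, observed at $d+1$ times.*

*(a) Every competitor satisfies $-\nabla\Psi'+v'=-\nabla\Psi+v$ on the closure of $\{\det A\ne0\}$.*

*(b) If $\Omega=\mathbb T^d$, then this closure is all of $\mathbb T^d$ for a residual set of positive continuous initial densities.*

### 4.2 Proof ideas

Consider a gradient model in dimension one. Let $w=\log p+\Psi$ and $\rho=\log(p_{t_1}/p_{t_0})$. Subtracting the equations at the two times gives

$$\partial_x^2\rho+\partial_x\log p_{t_1}\,\partial_x\rho=\dot\rho-\partial_xw\,\partial_x\rho,$$

where $w$ is evaluated at $t_0$. The left side is observed, while both terms on the right are unknown.

The two terms differ in smoothness. Diffusion smooths out the unknown initial condition, and $\dot\rho$ belongs to $C^{s+1}$. In contrast, each of $\partial_xw$ and $\partial_x\rho$ equals $e^\Psi$ times a $C^{s+1}$ function. Their product therefore carries the fine fluctuations of $\Psi$, with amplitude $2\,\partial_xw\,\partial_x\rho$.

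These fluctuations are themselves observable, because $\log p_{t_0}=-\Psi+C^{s+1}$. Comparing the two reveals $\partial_xw$, and hence $\partial_x\Psi$, wherever $\partial_x\rho\ne0$. In higher dimensions, Bochner's formula replaces the integrating factor $e^{\Psi}$.

## 5 Estimation

### 5.1 An algorithm based on two scores

The comparison just described is a linear regression with $d$ unknowns. It uses only the scores $S_k=\nabla\log p_{t_k}$ for $k=0,1$.

> **Algorithm 1.** *Input:* score estimates $\widehat S_0,\widehat S_1$, a point $x$, a scale $h$, and test functions $\chi_1,\dots,\chi_J$.
>
> 1. Set $\widehat H=\widehat S_1-\widehat S_0$ and $\hat b=\widehat H(x)$.
> 2. For each $j$, compute
> $$\hat y_j=\langle\widehat S_1\cdot\widehat H,\Delta\chi_j\rangle-h^{-1}\sum_{i=1}^d\langle\widehat H_i,\partial_i\Delta\chi_j\rangle,\qquad \hat z_j=-2h\,\langle\widehat S_0,\partial_{\hat b}\chi_j\rangle\in\mathbb R^d .$$
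> 3. Let $\hat a$ minimize $\sum_j(\hat y_j-\hat z_j\cdot a)^2$ over $a\in\mathbb R^d$.
>
> *Output:* $\widehat{\nabla\Psi}(x)=\hat a-\widehat S_0(x)$.

The algorithm does not use the times, the diffusivity or the growth rate.

### 5.2 Theoretical guarantees

**Theorem 5.1.** *Consider a gradient model on $\mathbb T^d$ with $\|\Psi\|_{C^s},\|\gamma\|_{C^s}\le B$ and $Dt_0\ge1/B$. Suppose that $\Psi$ is $\beta$-rough for $\chi_1,\dots,\chi_J$, with $\beta<s+1$ and threshold $h_0$.*

*(a) Suppose that $\|\widehat S_k-S_k\|_\infty\le\delta\le h_0^{s+2}$ for $k=0,1$. Let $h$ be the largest dyadic scale not exceeding $\delta^{1/(s+2)}$. Then, for every $x$,*

$$|S_1(x)-S_0(x)|\;\min\big\{1,\,|\widehat{\nabla\Psi}(x)-\nabla\Psi(x)|\big\}\le C\,\delta^{\frac{s+1-\beta}{s+2}}.$$

*(b) For large $N$, kernel estimates based on $N$ samples from each snapshot achieve $\delta=C(\log N/N)^{(s-1)/(2s+d)}$ with probability at least $1-1/N$.*

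*The constants $C$ depend only on $B$, $d$, $s$, $\beta$ and the test functions.*

For a Matérn potential and a smooth growth rate, we can take $s$ and $\beta$ close to $\nu$. The error is then $O(N^{-c})$ for every

$$c<\frac{\nu-1}{(\nu+2)(2\nu+d)}.$$

The weight $|S_1-S_0|$ measures how much the two snapshots differ at $x$. Unless they are proportional, it is positive on a dense open set, as Section 6.3 shows.

## 6 Theoretical analysis

### 6.1 Equations for the log-density

Set

$$\ell=\log p,\qquad w=\ell+\Psi=\log u,\qquad m=\nabla w-v .$$

A subscript $k$ denotes evaluation at time $t_k$. By Lemma 2.4, $w$ and all its time derivatives lie in $C^{s+1}$. Dividing (3.2) by $u$ gives

$$\dot w=Lw+|\nabla w|^2-v\cdot\nabla\ell+\gamma=\operatorname{div}m+m\cdot\nabla\ell+\gamma. \tag{6.1}$$

Let $\rho_k=\ell_k-\ell_0=w_k-w_0$ and $\dot\rho_k=\dot w_k-\dot w_0$. Since $m_k=m_0+\nabla\rho_k$, subtracting (6.1) at two times gives

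$$\dot\rho_k=\Delta\rho_k+\nabla\ell_k\cdot\nabla\rho_k+m_0\cdot\nabla\rho_k. \tag{6.2}$$

The growth rate has canceled. The first two terms on the right are the same for the true model and for any competitor.

### 6.2 A local Bochner formula

Call $f$ *adapted* if $f\in C^{s+1}$ and $Lf\in C^s$. Adapted functions form a vector space. In a gradient model, (6.1) and its time derivative read

$$Lw=\dot w-|\nabla w|^2-\gamma,\qquad L\dot w=\ddot w-2\nabla w\cdot\nabla\dot w. \tag{6.3}$$

Hence $w_k$, $\dot w_k$ and $\rho_k$ are adapted.

**Lemma 6.1.** *Let $f_1,f_2$ be adapted, and set $a=\nabla f_1(x)$ and $b=\nabla f_2(x)$. For every test function $\chi$,*

$$\langle\nabla f_1\cdot\nabla f_2,\Delta\chi\rangle=2\langle\Psi,\partial_a\partial_b\chi\rangle+O(h^{s+1}).$$

*The constant depends only on $\chi$, $d$, $s$ and the local $C^s$ norms of $\Psi$, $\nabla f_i$ and $Lf_i$.*

*Proof.* Define

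$$F=\Delta f_2\,\nabla f_1+\Delta f_1\,\nabla f_2,\qquad E=2\operatorname{tr}(\nabla^2f_1\nabla^2f_2)-2\Delta f_1\Delta f_2 .$$

For smooth functions, the product rule gives

$$\Delta(\nabla f_1\cdot\nabla f_2)=\operatorname{div}F+E .$$

By mollification, this holds in distributions for $C^2$ functions. Since $E\in C^{s-1}$, testing against $\chi$ and multiplying by $h^2$ gives

$$\langle\nabla f_1\cdot\nabla f_2,\Delta\chi\rangle=-h\sum_i\langle F_i,\partial_i\chi\rangle+O(h^{s+1}).$$

Adaptedness says that $\Delta f_i=\nabla\Psi\cdot\nabla f_i+C^s$. Therefore

$$F=(\nabla\Psi\cdot\nabla f_2)\nabla f_1+(\nabla\Psi\cdot\nabla f_1)\nabla f_2+C^s .$$

Here $\nabla\Psi\in C^{s-1}$, and its coefficients lie in $C^s$. Lemma 2.1 allows us to freeze the coefficients at $x$ and discard the remainder:

$$\sum_i\langle F_i,\partial_i\chi\rangle=\langle\partial_b\Psi,\partial_a\chi\rangle+\langle\partial_a\Psi,\partial_b\chi\rangle+O(h^s)=-\frac2h\langle\Psi,\partial_a\partial_b\chi\rangle+O(h^s).$$

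Substituting this proves the lemma. ∎

**Corollary 6.2.** *Let $\Psi$ be rough and let $f_1,f_2$ be adapted. If $\nabla f_1\cdot\nabla f_2\in C^{s+1}$, then $|\nabla f_1||\nabla f_2|=0$ everywhere.*

*Proof.* Lemmas 2.1(a) and 6.1 give $\langle\Psi,\partial_a\partial_b\chi_j\rangle=O(h^{s+1})$ for every $j$. Thus $h^\beta|a||b|=O(h^{s+1})$ along dyadic $h\to0$. Since $\beta<s+1$, we get $|a||b|=0$. ∎

### 6.3 Proof of Theorem 4.1

Write $\rho=\rho_1$ and $\tau_k=Dt_k$.

*Step 1: the set $\{\nabla\rho\ne0\}$ is dense.* Otherwise $e^\rho$ equals a constant $c$ on some ball. The function

$$u(x,\tau+\tau_1-\tau_0)-c\,u(x,\tau)$$

solves (3.2) and vanishes on that ball at $\tau=\tau_0$. Lemma 2.5 gives $p_{t_1}=c\,p_{t_0}$ on $\Omega$, contrary to the hypothesis.

*Step 2: the potential.* Let $U=\Psi'-\Psi$. The first snapshots are proportional, so $U$ equals $w_0'-w_0$ up to a constant. In particular, $U\in C^{s+1}$. It follows that

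$$Lw_0'=L'w_0'+\nabla U\cdot\nabla w_0'\in C^s,$$

so $U$ is adapted for the true potential. Subtracting (6.2) for the two models gives

$$\nabla U\cdot\nabla\rho=\dot\rho'-\dot\rho\in C^{s+1}. \tag{6.4}$$

By Corollary 6.2, $\nabla U$ vanishes wherever $\nabla\rho\ne0$. By Step 1 and continuity, it vanishes on $\Omega$.

*Step 3: the growth rate.* We now know that $L'=L$ and $\nabla w_k'=\nabla w_k$. Equation (6.4) gives $\dot\rho'=\dot\rho$. The first equation in (6.3) gives $\gamma'-\gamma=\dot w_0'-\dot w_0$, which is adapted.

Subtracting the second equation in (6.3) at the two times yields

$$\ddot\rho=L\dot\rho+2\nabla w_1\cdot\nabla\dot\rho+2\nabla\dot w_0\cdot\nabla\rho .$$

The first two terms on the right agree for the two models. Hence

$$2\nabla(\gamma'-\gamma)\cdot\nabla\rho=\ddot\rho'-\ddot\rho\in C^{s+1}.$$

Corollary 6.2 and Step 1 give $\nabla\gamma'=\nabla\gamma$. This proves (a).

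*Step 4: the diffusivity.* On $\mathbb T^d$, the operator $L+\gamma$ is self-adjoint in $L^2(e^{-\Psi})$ and has discrete spectrum. The competitor's operator differs from it by a constant. With $T=t_1-t_0$, the functions

$$e^{DT(L+\gamma)}u_0\qquad\text{and}\qquad e^{D'T(L+\gamma)}u_0$$

are therefore proportional. If $D'\ne D$, an eigenfunction expansion shows that $u_0$ lies in a single eigenspace. The two snapshots would then be proportional, which is excluded. ∎

### 6.4 Proof of Theorem 5.1

Lemma 2.4 bounds $\|\nabla w_k\|_{C^s}$ and $\|\dot w_k\|_{C^{s+1}}$ in terms of $B,d,s$. Equation (6.3) then bounds $\|Lw_k\|_{C^s}$. All constants below are consequently uniform in $x$ and in the initial distribution.

Set $a=\nabla w_0(x)$ and $b=\nabla\rho(x)=S_1(x)-S_0(x)$. Let $y_j,z_j$ be the quantities in Algorithm 1 computed from the exact scores. Integration by parts, (6.2) and Lemma 6.1 give

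$$y_j=\langle\dot\rho-\nabla w_0\cdot\nabla\rho,\Delta\chi_j\rangle=-2\langle\Psi,\partial_a\partial_b\chi_j\rangle+O(h^{s+1}).$$

Since $\ell_0=w_0-\Psi$, every $e\in\mathbb R^d$ satisfies

$$z_j\cdot e=2\langle\ell_0,\partial_e\partial_b\chi_j\rangle=-2\langle\Psi,\partial_e\partial_b\chi_j\rangle+O(h^{s+1}|e|).$$

Using estimated scores changes $y_j$ by $O(\delta/h)$ and $z_j$ by $O(\delta h)$. Both changes are $O(h^{s+1})$ by the choice of $h$. If $\widehat Z$ is the matrix with rows $\hat z_j$, we obtain

$$|\hat y-\widehat Za|\le C_1h^{s+1},\qquad |\widehat Ze|\ge\big(2h^\beta|b|-C_1h^{s+1}\big)|e| .$$

The vector $\widehat Z(\hat a-a)$ is an orthogonal projection of $\hat y-\widehat Za$, so its norm is at most $C_1h^{s+1}$. If $h^\beta|b|\ge C_1h^{s+1}$, it follows that $|b||\hat a-a|\le C_1h^{s+1-\beta}$. Otherwise $|b|\le C_1h^{s+1-\beta}$. In both cases (a) follows, because $\nabla\Psi(x)=a-S_0(x)$ and $|\widehat S_0(x)-S_0(x)|\le\delta$.

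For (b), Lemma 2.4 shows that the normalized snapshots are bounded in $C^s$ and bounded away from zero. Use a smooth, compactly supported kernel of order greater than $s$, with bandwidth $\eta$. Its bias in $C^1$ is $O(\eta^{s-1})$. Bernstein's inequality on a grid of polynomial size bounds its stochastic error in $C^1$ by $O\big(\sqrt{\log N/(N\eta^{d+2})}\big)$ with the stated probability (see Giné and Nickl, 2016, Chapter 5). Take $\eta=(\log N/N)^{1/(2s+d)}$ and $\widehat S_k=\nabla\hat p_k/\hat p_k$. ∎

### 6.5 Proof of Proposition 4.2

We first record a consequence of Lemma 2.4(b). For a gradient model on $\mathbb T^d$ with $g=0$, any initial probability measure gives

$$1/C\le p_t\le C\qquad\text{whenever }Dt\ge\varepsilon. \tag{6.5}$$

Here $C$ depends only on $d$, $\varepsilon$ and $\|\nabla\Psi\|_\infty$. In particular, the transition densities satisfy these bounds.

Let $\ell=\log p_{t_0}$, and let $\mathcal K=\{\Phi:\|\Phi+\ell\|_{C^s}\le1\}$. This is a compact convex subset of $C^1$. For $\Phi\in\mathcal K$, let $q^\Phi$ be the density reached from $\mu$ at rescaled time $\tau=D't_0$ under the normalized potential $\Phi$. Let $\pi^\Phi\propto e^{-\Phi}$ be the stationary density, and define

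$$\mathcal T\Phi=-\ell+\log(q^\Phi/\pi^\Phi).$$

By (6.5) and Doeblin's argument, $\|q^\Phi/\pi^\Phi-1\|_\infty\le Ce^{-c\tau}$ for large $\tau$, uniformly over $\mathcal K$. Lemma 2.4(a) upgrades this to the same bound in $C^{s+1}$. Thus $\mathcal T$ maps $\mathcal K$ into itself when $D'$ is large.

Girsanov's theorem and Pinsker's inequality show that $\Phi\mapsto q^\Phi$ is continuous from $C^1$ to $L^1$. Together with the uniform $C^{s+1}$ bound, this makes $\mathcal T$ continuous in $C^1$. Schauder's fixed point theorem gives $\Psi'\in\mathcal K$ with $\mathcal T\Psi'=\Psi'$.

The fixed point equation says that $\log q^{\Psi'}-\ell$ is constant. Both densities have mass one, so $q^{\Psi'}=p_{t_0}$. As $D'\to\infty$, we have $\nabla\Psi'\to-\nabla\ell$. This limit differs from $\nabla\Psi$ because $p_{t_0}$ is not stationary. ∎

### 6.6 Proof of Theorem 4.4

Normalize all evolutions to have mass one. Let $\mathcal F$ be the set of parameters $\theta=(\Psi,D)$ in $\mathcal P(B)$ that have an evolution passing through $p_{t_0}$ and $p_{t_1}$ at the given times. Denote the true parameter by $\theta_*$. For $\theta,\theta'\in\mathcal F$, set

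$$U=\Psi'-\Psi,\qquad \operatorname{dist}(\theta,\theta')=\|\nabla U\|_2+|D'-D| .$$

We show that $\mathcal F$ has finite dimension, and then count the times at which its members can match the true evolution.

*Step 1: Lipschitz dependence on $\theta$.* The operator $L^*q=\Delta q+\operatorname{div}(q\nabla\Psi)$ is self-adjoint and nonpositive in $L^2(e^\Psi)$. The norms of $L^2(e^{\pm\Psi})$ are equivalent to that of $L^2$, uniformly over $\mathcal P(B)$. Define

$$q^\theta(z)=e^{zL^*}p_{t_0},\qquad \operatorname{Re}z\ge0 .$$

This function is analytic for $\operatorname{Re}z>0$, and the evolution after $t_0$ is $p_t^\theta=q^\theta(D(t-t_0))$.

Write $p_{t_0}=e^{\varepsilon L^*}\tilde p$, where $\varepsilon=Dt_0/2$ and $\tilde p$ is the density of the $\theta$-evolution at time $t_0/2$. By (6.5), $\tilde p$ is bounded and $e^{\varepsilon L^*}$ maps $L^2$ boundedly to $L^\infty$. Since $q^\theta(z)=e^{\varepsilon L^*}e^{zL^*}\tilde p$, we get $\|q^\theta(z)\|_\infty\le C$.

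The spectral theorem gives $\|\nabla e^{zL}f\|_2\le C(\operatorname{Re}z)^{-1/2}\|f\|_2$. By duality,

$$\|e^{zL^*}\operatorname{div}F\|_2\le C(\operatorname{Re}z)^{-1/2}\|F\|_2 .$$

Duhamel's formula along the segment from $0$ to $z$ reads

$$q^{\theta'}(z)-q^\theta(z)=\int_0^z e^{(z-\zeta)L'^*}\operatorname{div}\big(q^\theta(\zeta)\nabla U\big)\,d\zeta .$$

The right side has $L^2$ norm at most $C|z|(\operatorname{Re}z)^{-1/2}\|\nabla U\|_2$. Apply Cauchy's estimates to this difference and to $q^\theta$ itself. For every $k\ge0$ and every compact interval $I\subset(0,\infty)$, this gives

$$\big\|\partial_z^kq^{\theta'}(D'T)-\partial_z^kq^\theta(DT)\big\|_2\le C_{k,I}\operatorname{dist}(\theta,\theta')\qquad(T\in I), \tag{6.6}$$

where $C_{k,I}$ depends only on $k$, $I$, $B$ and $d$.

*Step 2: finitely many modes determine $\theta$.* At $T=t_1-t_0$, both $q^\theta(DT)$ and $q^{\theta'}(D'T)$ equal $p_{t_1}$. The case $k=1$ of (6.6) therefore gives

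$$\|\operatorname{div}(p_{t_1}\nabla U)\|_2\le C\operatorname{dist}(\theta,\theta').$$

Pairing with $U$ and using (6.5) yields $\|\nabla U\|_2^2\le C\|U\|_2\operatorname{dist}(\theta,\theta')$. Hence

$$\operatorname{dist}(\theta,\theta')\le C_2\big(\|U\|_2+|D'-D|\big),$$

where $C_2$ depends only on $B$ and $d$.

Let $\Pi$ project onto the Fourier modes of frequency at most $2C_2$. Then $\|U\|_2\le\|\Pi U\|_2+\|\nabla U\|_2/(2C_2)$, and so

$$\operatorname{dist}(\theta,\theta')\le2C_2\big(\|\Pi U\|_2+|D'-D|\big).$$

Thus $\mathcal F$ is a Lipschitz image of a subset of $\mathbb R^r$, where $r=\operatorname{rank}\Pi+1$.

*Step 3: no other parameter matches at all times.* Suppose that $p_t^\theta=p_t^{\theta_*}$ for all $t>t_0$. Letting $t\to\infty$ gives $\Psi=\Psi_*$. Since $p_{t_0}$ is not stationary, the $L^2(e^\Psi)$ norm of $q^\theta(z)$ is strictly decreasing for real $z>0$. Hence $D=D_*$.

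*Step 4: counting coincidences.* Let

$$\mathcal Z=\{(\theta,t):\theta\in\mathcal F\setminus\{\theta_*\},\ t>t_0,\ p_t^\theta=p_t^{\theta_*}\}.$$

Fix a point of $\mathcal Z$. By Step 3, some real Fourier coefficient of $p_t^\theta-p_t^{\theta_*}$ is a nonzero analytic function of $t$. Its zero at this point has finite order. Some time derivative $G$ of this coefficient, possibly of order zero, therefore satisfies $G=0$ and $\partial_tG\ne0$ there.

There are countably many possible functions $G$. By (6.6), each is locally Lipschitz in $\theta$, and $\partial_tG$ is jointly continuous. Near a point where $\partial_tG\neq0$, the zero set of $G$ is thus the graph of a Lipschitz function defined on a subset of $\mathcal F$. Since $\mathcal F$ is separable, countably many such graphs cover $\mathcal Z$.

Take $n=r+2$. If some $\theta\ne\theta_*$ matches at $t_2,\dots,t_n$, then each $(\theta,t_k)$ lies on one of these graphs. The set of such tuples is contained in a countable union of Lipschitz images of subsets of $\mathbb R^r$. It has measure zero in $\mathbb R^{r+1}$. ∎

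### 6.7 Proof of Theorem 4.5

*(a)* Work on the open set where $A$ is invertible. Let $R=(\rho_1,\dots,\rho_d)$, so that its Jacobian $A$ and the inverse $A^{-1}$ lie in $C^s$. Let

$$c=(-\nabla\Psi'+v')-(-\nabla\Psi+v)=m_0-m_0' .$$

Subtracting (6.2) for the two models shows that $Ac\in C^{s+1}$. In particular, $c\in C^s$. Subtracting (6.1) gives

$$\operatorname{div}c+c\cdot\nabla\ell_0\in C^s. \tag{6.7}$$

Let $\nabla(Ac)$ denote the Jacobian of $Ac$. Symmetry of the second derivatives of $R$ gives

$$\operatorname{div}c+c\cdot\nabla\log|\det A|=\operatorname{tr}\big(A^{-1}\nabla(Ac)\big)\in C^s. \tag{6.8}$$

We next find the rough part of the determinant. For smooth $R$, the product rule gives

$$\Delta\log|\det A|=\operatorname{div}(A^{-1}\Delta R)-\sum_{i,k}\partial_i(A^{-1})_{ik}\,\Delta\rho_k-\sum_i\operatorname{tr}\big((A^{-1}\partial_iA)^2\big).$$

By mollification this holds in distributions for our $R$, and both sums lie in $C^{s-1}$.

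Equation (6.2) gives $\Delta\rho_k=(\nabla\Psi+v)\cdot\nabla\rho_k+C^s$, that is,

$$A^{-1}\Delta R=\nabla\Psi+v+C^s .$$

Since $\operatorname{div}v=0$, we get $\Delta(\log|\det A|-\Psi)\in C^{s-1}$. Elliptic regularity yields

$$\log|\det A|=\Psi+C^{s+1}.$$

Subtract (6.7) from (6.8) and use $\ell_0=-\Psi+C^{s+1}$. This shows that $c\cdot\nabla\Psi\in C^s$. With $a=c(x)$, Lemma 2.1 now gives

$$\langle\Psi,\partial_a\partial_a\chi_j\rangle=-h\langle c\cdot\nabla\Psi,\partial_a\chi_j\rangle+O(h^{s+1})=O(h^{s+1}).$$

Roughness forces $a=0$. By continuity, $c$ also vanishes on the closure of $\{\det A\ne0\}$.

*(b)* Let $P_\tau$ be the solution semigroup of (3.2) on $\mathbb T^d$. We use three standard facts (Lunardi, 1995). For $\tau>0$, the map $P_\tau:L^2\to C^1$ is bounded. It is analytic in $\tau$. For smooth $f$, we have $P_\tau f\to f$ in $C^1$ as $\tau\to0$.

Fix $x$ and write $\tau_k=Dt_k$. We claim that the linear map

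$$f\mapsto\big(P_{\tau_k}f(x),\nabla P_{\tau_k}f(x)\big)_{k=0}^d \tag{6.9}$$

from $C(\mathbb T^d)$ to $\mathbb R^{(d+1)^2}$ is onto. Otherwise $\sum_k\Lambda_k(P_{\tau_k}f)=0$ for all $f$, where the $\Lambda_k$ are linear functionals of the value and gradient at $x$, not all zero. Let $j$ be the least index with $\Lambda_j\ne0$. The function

$$z\mapsto\sum_{k\ge j}\Lambda_k(P_{\tau_k-\tau_j+z}f)$$

vanishes for $z\ge\tau_j$, and hence for all $z>0$ by analyticity. Letting $z\to0$ gives $|\Lambda_j(f)|\le C\|f\|_2$ for every smooth $f$. No nonzero functional supported at a point satisfies such a bound, so the claim holds.

With $u_k=P_{\tau_k}f$, the $k$th row of $A(x)$ is $(u_0\nabla u_k-u_k\nabla u_0)/(u_0u_k)$. The determinant of the numerators is a nonzero polynomial in the image of (6.9). Since (6.9) is continuous and open, $\det A(x)\ne0$ for an open dense set of positive initial data. Intersecting these sets over a countable dense set of points $x$ proves (b). ∎

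## 7 Discussion

For a typical potential of finite smoothness, two snapshots separate drift, diffusion and growth. The unobserved time derivative does not have to be estimated, because it is smoother than the term that carries the drift.

Several questions remain open.

- The rate in Theorem 5.1 is slow, and we do not claim that it is optimal. Algorithm 1 uses only one fine scale, and we give no rate for $D$ or $g$.
- The number of snapshots in Theorem 4.4 grows with $B$ and $d$. A universal number may suffice.
- We have not shown that $d+1$ snapshots are necessary in Theorem 4.5.
- Proposition 4.2 varies the diffusivity. It does not decide whether one snapshot determines $V$ when both $D$ and the initial distribution are known.

## Appendix A Omitted proofs

### A.1 Proof of Lemma 2.1

For (a), subtract the Taylor polynomial of $f$ at $x$. The test function annihilates it, and the remainder is $O(h^\alpha)$ on the ball of radius $h$.

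For (b), write $f=P+E$, where $P$ is the Taylor polynomial and $E=O(h^{s-1})$ on that ball. Since $\varphi$ is Lipschitz, $(\varphi-\varphi(x))E=O(h^s)$. The function $(\varphi-\varphi(x))P$ lies in $C^s$, so (a) applies to it. ∎

### A.2 Proof of Proposition 2.3

Fix a compact set $K$ and let $\Psi=\Psi_0+G$. For $x\in K$ and unit vectors $a,b$, consider the Gaussian vector

$$Y(x,a,b)=\big(\langle\Psi,\partial_a\partial_b\chi_j\rangle_{x,h}\big)_{j=1}^J .$$

For a unit vector $\omega\in\mathbb R^J$, let $\phi=\sum_j\omega_j\partial_a\partial_b\chi_j$. On $\mathbb R^d$, the lower bound on the spectral density gives

$$\operatorname{Var}(\omega\cdot Y)\ge c\,h^{2\nu}\int_{1\le|\xi|\le2}|\hat\phi(\xi)|^2\,d\xi .$$

On the torus, the integral is replaced by its Riemann sum on $h\mathbb Z^d$, which converges to it uniformly in $a,b,\omega$.

Up to a constant, $\hat\phi(\xi)=(a\cdot\xi)(b\cdot\xi)\sum_j\omega_j\hat\chi_j(\xi)$. This is a nonzero entire function, so the integral is positive. By compactness, it is bounded below uniformly in $a,b,\omega$. For small $h$, the covariance of $Y$ is therefore at least $c\,h^{2\nu}I$. Whatever the mean of $Y$,

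$$\Pr\big(|Y|\le2h^\beta\big)\le Ch^{J(\beta-\nu)}.$$

Take a net of mesh $h^{\beta+1}$ for the triples $(x,a,b)$, with at most $Ch^{-3d(\beta+1)}$ points. By the choice of $J$, the union bound is summable over dyadic $h$. The Borel–Cantelli lemma shows that, almost surely, $|Y|>2h^\beta$ on the net for all small dyadic $h$.

The Lipschitz constant of $Y$ is at most a constant times the $C^1$ norm of $\Psi$ near $K$, uniformly in $h$. Hence $|Y|\ge h^\beta$ for every triple once $h$ is small. Bilinearity in $a,b$ and a countable exhaustion of $\Omega$ finish the proof. ∎

### A.3 Proof of Lemma 2.4

We use the interior Schauder estimates (Krylov, 1996) and the parabolic Harnack inequality (Lieberman, 1996).

For (a), the parabolic Schauder estimate bounds the Hölder norms of $\partial_\tau u$ and $\nabla^2u$ by the supremum of $|u|$ on a larger set. Time difference quotients of $u$ solve the same equation. Applying the estimate to them shows that $\partial_\tau u$ is again a classical solution. By induction, every $f=\partial_\tau^ku$ is a classical solution with bounds of the same kind.

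At a fixed time, $f$ solves the elliptic equation

$$\Delta f+\lambda\cdot\nabla f+\kappa f=\partial_\tau^{k+1}u .$$

If all time derivatives of $u$ lie in $C^\alpha$ for a non-integer $\alpha$, the elliptic Schauder estimate puts them all in $C^{\min\{\alpha+2,\,s+1\}}$. Finitely many iterations give (a).

For (b), Harnack's inequality gives $\sup u(\cdot,\tau-\varepsilon)\le C\inf u(\cdot,\tau)$. By the maximum principle, the supremum grows by at most a factor $e^{2\varepsilon\|\kappa\|_\infty}$ over $[\tau-\varepsilon,\tau+\varepsilon]$. ∎
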